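# Nearly Bayes-Optimal Simulation Budget Allocation for Selecting an Optimal Subset of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential allocation of $T$ simulation replications among $k$ independent designs with known priors, where the aim is to maximize the Bayesian probability of selecting exactly the top $m$. For every $\eta>0$, we construct a randomized procedure that uses at most $(1+\eta)T$ replications and comes within $\eta$ of the optimal probability for budget $T$. For explicitly tabulated finite-state models, it runs in time $f(\eta)$ times a fixed polynomial in the input length, whatever the value of $m$. The same holds, with time also polynomial in $T$, for normal designs with known variances and normal priors no more diffuse than one replication. The function $f$ is extremely large. The main step is an index rule that locates the boundary of the optimal subset using almost only replications that the optimal policy would take as well.

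## 1. Introduction

We are concerned with identifying the best $m$ of $k$ simulated designs within a fixed budget. The problem arises in the cross-entropy method and other population-based searches, where each iteration retains an elite fraction of the candidates. In such applications $m$ grows with $k$, and the budget per design need not be large.

Koenig and Law (1985) gave a two-stage procedure for this task. Chen, He, and Fu (published as Chen et al. 2008) posed it as the maximization of a Bayesian probability of correct selection, $P\{\mathrm{CS}\}$. Their key idea was to compare every design with a single constant $c$, which decouples the designs. Their OCBA-m allocation optimizes a lower bound on $P\{\mathrm{CS}\}$ as $T\to\infty$, with $c$ updated heuristically. Later Bayesian guarantees are also asymptotic. Zhang et al. (2023) study limiting sampling ratios, and Goldberger and Rudi (2026) give a threshold procedure attaining at least half of the best posterior error exponent. The finite-budget bounds of Bubeck, Wang, and Viswanathan (2013) are in terms of gaps between means and make no comparison with the Bayes-optimal policy. That policy solves a dynamic program whose size is exponential in $k$ (cf. Peng et al. 2018).

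Approximation algorithms exist for related problems. Guha and Munagala (2007) obtain a constant fraction of the optimal expected payoff of the selected design. Al-Thani and Nagarajan (2025) approximate within a constant factor the cost of finding one approximate minimizer, when a single query reveals a value exactly. Chen, Hassani, and Krause (2016) treat noisy binary tests, but their overhead grows with the logarithm of the number of joint hypotheses, and hence with $k$. Approximation schemes are known for stochastic knapsack and probing problems in which each item is observed once (Bhalgat, Goel, and Khanna 2011; Li and Yuan 2013; Fu, Li, and Xu 2018; Segev and Singla 2021). We know of no earlier efficient procedure that approaches the optimal finite-budget $P\{\mathrm{CS}\}$ for general $m$.

This paper provides one for independent finite-state models and for the normal model of Chen, He, and Fu with known variances. It loses $\eta$ in probability, spends $\eta T$ extra replications, and takes polynomial time for each fixed $\eta$. The difficulty specific to large $m$ is that arbitrarily many designs may start on the wrong side of the boundary. Which designs deserve simulation depends on $c$, and $c$ can only be found by simulating. We show that this search can be made almost free. What remains is a problem in which few designs change sides, and it can be approximated by one of bounded size.

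Section 2 states the problem, and Section 3 derives the procedure. Section 4 gives a much simpler rule with about twice the budget and compares it with OCBA-m. Section 5 concludes.

## 2. Problem Statement

Our notation is as follows:

- $T$ = simulation budget, $T\ge1$,
- $k,\ m$ = number of designs and size of the subset, $1\le m<k$,
- $J_i$ = unknown mean of design $i$,
- $X_{ij}$ = output of replication $j$ of design $i$,
- $F_{i,n}$ = posterior distribution function of $J_i$ given $X_{i1},\dots,X_{in}$,
- $S^*$ = set of the $m$ designs with the smallest means.

The collections $(J_i,X_{i1},X_{i2},\dots)$ have known laws and are independent across designs. Every $F_{i,n}$ is assumed continuous, so $S^*$ is almost surely unique. A policy $\pi$ chooses each replication from past outputs and its own random numbers. It takes $N_i$ replications of design $i$ and selects a set $S^\pi$ of size $m$. The benchmark is

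$$P^*(T)=\max_\pi P\{S^\pi=S^*\}\quad\text{s.t. } N_1+\dots+N_k\le T\text{ on every sample path},\tag{1}$$

where the probability includes the prior. No feasible policy sees more than $T$ outputs of one design, so we treat all later outputs as blank.

The model is *finite-state* if the outputs of each design form a Markov chain on finite sets, one set for each $n\le T$, and $F_{i,n}$ is a piecewise linear function determined by the current output. One may think of the output as an updated sufficient statistic. The input lists these functions and the transition probabilities as rational numbers, so its length is at least $kT$. Means with finitely many values are covered by adding a small independent uniform variable to each, which breaks ties at random. We use the finite-state assumption only for running times.

A *state* consists of all data observed so far. We compare policies by running them on the same array $(X_{ij})$. Running one after another, without repeating replications, is again a policy. Independence has two consequences.

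- **(I1)** In any state reached by a policy, the designs are conditionally independent, each with the law given its own outputs.
- **(I2)** Given the other designs and the policy's random numbers, $N_i$ is a stopping time for the outputs of design $i$.

The first follows by induction on the replications. The second holds because $\{N_i\le n\}$ is decided by running the policy until it stops or asks for $X_{i,n+1}$. Both remain true when we start from any state.

## 3. Approximately Optimal Sequential Allocation Scheme

Fix a rational $\gamma\in(0,1/2]$. Throughout, $O(\gamma)$ hides only absolute constants, and $E[Y;G]$ denotes $E[Y1_G]$.

### 3.1 Bounding the Probability of Correct Selection

Fix a state with posteriors $F_i$. Let $c$ be the smallest solution of $\sum_iF_i(c)=m$, a choice also used by Goldberger and Rudi (2026). For a set $S$ of size $m$, define

$$r(S)=\sum_{i\in S}(1-F_i(c))=\sum_{i\notin S}F_i(c).$$

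This is minimized by the set $S_m$ of the $m$ designs with the largest $F_i(c)$. Write $R=r(S_m)$.

Let $Y^+$ count the designs in $S$ with $J_i>c$, and let $Y^-$ count those outside $S$ with $J_i\le c$. These counts are independent, and each has mean $r(S)$. Any sum $Y$ of independent indicators satisfies

$$E[t^Y]\le e^{(t-1)EY},\qquad t\ge0.\tag{2}$$

If the $m$-th smallest mean is at most $c$, the designs counted by $Y^+$ lie in $S\setminus S^*$. Otherwise those counted by $Y^-$ lie in $S^*\setminus S$. Hence $|S\setminus S^*|\ge\min(Y^+,Y^-)$. Using (2) with $t=1/2$ and with $t=0$ gives the following.

**Lemma 1.** In every state, for every $S$ of size $m$ and every $D\ge0$,

$$P\{|S\setminus S^*|\le D\}\le2^{D+1}e^{-r(S)/2},\qquad P\{S\ne S^*\}\ge(1-e^{-r(S)})^2.$$

### 3.2 An Interval for Each Design

Consider testing one design against a known value $x$, at a price $\lambda/T>0$ per replication (cf. Xie and Frazier 2013). After $n$ replications, the minimal risk is

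$$V_{i,n}(x)=\min_{n\le\tau\le T}E_n\Big[\min\{F_{i,\tau}(x),1-F_{i,\tau}(x)\}+\tfrac{\lambda}{T}(\tau-n)\Big].$$

Here $\tau$ is a stopping time and $E_n$ conditions on the first $n$ outputs. Say that the design is *settled below* $x$ if $V_{i,n}(x)=1-F_{i,n}(x)$. Equivalently,

$$E_n\big[(1-2F_{i,\tau}(x))^+\big]\le\tfrac{\lambda}{T}E_n[\tau-n]\quad\text{for every }\tau.\tag{3}$$

Condition (3) is monotone and closed in $x$. It holds for large $x$ and fails when $F_{i,n}(x)<1/2$. It therefore holds exactly on a half-line $[U_i,\infty)$. Likewise the design is *settled above* $x$, meaning $V_{i,n}(x)=F_{i,n}(x)$, exactly on a half-line $(-\infty,L_i]$.

If $L_i<x<U_i$, we call the design *open* at $x$. In that case $n<T$ and $V_{i,n}(x)=\lambda/T+E_nV_{i,n+1}(x)$. If instead stopping is optimal and $n<T$, concavity of $\min(F,1-F)$ gives $V_{i,n}(x)\ge E_nV_{i,n+1}(x)$.

Now fix a policy $\pi$ feasible for (1). Let $c^\pi$ and $r^\pi$ be the values of $c$ and $r(S^\pi)$ in its final state. Run a second policy, with current counts $n_i$, and put $\bar n_i=\max(n_i,N_i)$. Call a replication of the second policy *extra* if $\pi$ does not take it. Let $H$ count the extra replications given to designs that are open at $c^\pi$ at that moment.

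Reveal the data of $\pi$ first, and then run the second policy. By (I1), $\sum_iV_{i,\bar n_i}(c^\pi)$ is a nonnegative supermartingale. It starts at no more than $2r^\pi$, and its conditional mean falls by $\lambda/T$ at each replication counted by $H$. This proves part (a) of Lemma 2 below.

Next, let a state of the second policy determine a number $x$ and a set $I$ of designs with $U_i\le x$. If $c^\pi\ge x$, every design satisfies $1\le(1-2F_{i,\bar n_i}(x))^++2F_{i,\bar n_i}(c^\pi)$. Consequently,

$$|I\setminus S^\pi|\le\sum_{i\in I}(1-2F_{i,\bar n_i}(x))^++2\sum_{i\notin S^\pi}F_{i,\bar n_i}(c^\pi).$$

Given the state of the second policy, (I2) and (3) bound the mean of the first sum by $(\lambda/T)E\sum_i(\bar n_i-n_i)\le\lambda$. Given the data of $\pi$, the second sum has mean $r^\pi$. The argument for designs settled above $x$ is symmetric.

**Lemma 2.** Let $G$ be an event determined by the data of $\pi$.

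(a) $E[H;G]\le(2T/\lambda)E[r^\pi;G]$.

(b) Let $x$ and $I$ be determined by a state of the second policy. If $U_i\le x$ for all $i\in I$, then

$$E\big[|I\setminus S^\pi|;\,G,\ c^\pi\ge x\big]\le\lambda+2E[r^\pi;G].$$

If $L_i\ge x$ for all $i\in I$, the same bound holds for $E[|I\cap S^\pi|;\,G,\ c^\pi\le x]$.

### 3.3 Locating the Constant $c$

We choose a high price, so that only very valuable replications are taken. Set

$$K_0=\lceil2\log(2/\gamma)\rceil,\qquad\lambda=2K_0/\gamma^2,\qquad D=4K_0/\gamma^4,\qquad R_0=4D.$$

Let $\bar U$ be the $m$-th smallest $U_i$, and let $\bar L$ be the $(m+1)$-th smallest $L_i$. At least $m+1$ designs have $L_i\le\bar L$, and at most $m-1$ have $U_i<\bar U$. So some design has both $L_i\le\bar L$ and $U_i\ge\bar U$. Kahan (1991) used this kind of counting for intervals known to contain the true values.

The *locating rule* repeatedly simulates such a design. It stops when $R\le R_0$, when $\bar L\ge\bar U$, or after $W=\lfloor(1+\gamma)T\rfloor$ replications.

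To analyze the rule, let $G=\{r^\pi\le K_0\}$ and $G^*=G\cap\{S^\pi=S^*\}$. Lemma 1, applied in the final state of $\pi$, gives $P\{G^*\}\ge P\{S^\pi=S^*\}-\gamma$. We claim that at any fixed step of the rule, and at its termination,

$$P\{G^*,\ R>R_0,\ c^\pi\notin(\bar L,\bar U)\}\le4\gamma^2.\tag{4}$$

Suppose that $c^\pi\ge\bar U$, and let $I$ consist of the $m$ designs with the smallest $U_i$. On $G^*$, either $|I\setminus S^\pi|>D$ or $|I\setminus S^*|\le D$. By Lemma 2(b), the first case contributes probability at most $(\lambda+2K_0)/D\le\gamma^2$. By Lemma 1 and $r(I)\ge R>4D$, the second contributes at most $2^{D+1}e^{-2D}\le1/D\le\gamma^2$. When $c^\pi\le\bar L$, use the $k-m$ designs with the largest $L_i$ and apply Lemma 1 to their complement. This proves (4).

For the analysis, allow the rule $W+1\le3T$ steps. Whenever $c^\pi\in(\bar L,\bar U)$, the chosen design is open at $c^\pi$. Lemma 2(a) and (4) therefore give

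$$E[\text{number of extra replications};G^*]\le\gamma^2T+3T\cdot4\gamma^2=13\gamma^2T.$$

Outside a part of $G^*$ of probability at most $13\gamma$, there are at most $\gamma T$ extra replications. The rule then stops within $W$ steps for one of the first two reasons. By (4), the part of $G^*$ on which it stops with $\bar L\ge\bar U$ and $R>R_0$ has probability at most $4\gamma^2\le2\gamma$. This establishes our first result.

**Theorem 1.** Assume independent designs with continuous posteriors, and let $\pi$ be feasible for (1). With probability at least $P\{S^\pi=S^*\}-16\gamma$, all of the following hold:

1. $\pi$ selects correctly.
2. The locating rule ends with $R\le R_0=O(\gamma^{-4}\log(2/\gamma))$.
3. The rule takes at most $\gamma T$ replications that $\pi$ does not take.

Let $T'$ be $W$ minus the number of replications taken by the rule. Let $v$ be the optimal $P\{\mathrm{CS}\}$ from its final state with $T'$ further replications. One feasible continuation replays an optimal $\pi$ and gives up if more than $T'$ new replications are needed. Hence

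$$E[v;\ R\le R_0]\ge P^*(T)-16\gamma.\tag{5}$$

In Sections 3.4–3.6 we condition on a final state with $R\le R_0$, and we keep its set $S_m$ fixed.

### 3.4 Reduction to a Sparse Problem

Put $K=2R_0+K_0$. Choose $c^-<c<c^+$ with

$$\sum_{i\in S_m}(1-F_i(c^-))=K=\sum_{i\notin S_m}F_i(c^+).$$

Take $c^-=-\infty$ instead if $m\le K$, and $c^+=\infty$ if $k-m\le K$. Call design $i$ *active* if $i\in S_m$ and $J_i>c^-$, or if $i\notin S_m$ and $J_i\le c^+$. Activity is not observed. The expected number of active designs is at most $2K$.

Define $Y^\pm$ as in Section 3.1, using $S_m$ and $c^-$. An inactive member of $S_m$ can lie outside $S^*$ only if $c^-$ is finite and $Y^->Y^+$. By (2), this has probability at most $E[2^{Y^--Y^+}]\le e^{R_0-K/2}\le\gamma/2$. The other side is symmetric. So with probability at least $1-\gamma$, the set $S^*$ consists of the inactive members of $S_m$ and the best $j$ active designs, where $j$ is the number of active members of $S_m$.

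Divide the line into $Q=\lceil4K^2/\gamma\rceil$ intervals, each containing the same expected number of active means. By independence, two active means share an interval with probability at most $Q(2K/Q)^2\le\gamma$.

Give each design a hidden *label* $Z_i$. The label is $0$ if the design is inactive. Otherwise it records the interval containing $J_i$ and whether $i\in S_m$. Let $z$ be the vector of counts of the $2Q$ nonzero labels. When no interval is shared, $z$ determines $j$ and the order of the active designs. We obtain the following.

**Lemma 3.** There is an explicit set $\Lambda(z)$ of nonzero labels such that, with probability at least $1-2\gamma$,

$$S^*\,\triangle\,S_m=\{i:Z_i\in\Lambda(z)\}.\tag{6}$$

The *sparse problem* is to name the set on the right of (6). For every policy, its success probability in this problem is within $2\gamma$ of the corresponding $P\{\mathrm{CS}\}$.

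We call $q_i=P\{Z_i\ne0\mid\text{data}\}$ the *mass* of design $i$. Masses are martingales, and initially $\sum_iq_i\le2K$.

### 3.5 Grouping Replications into Stages

We next remove the dependence on the budget. Set

$$\zeta=\frac{\gamma^3}{2K},\qquad d=\Big\lceil\frac2{\gamma\zeta}\Big\rceil,\qquad B=\frac{1+\gamma}\zeta.$$

Split each replication formally into $4\lceil1/\zeta\rceil$ *steps*, of which only the last runs the simulation. Let $T_1=4\lceil1/\zeta\rceil\max(T',1/4)$ and $M=\zeta T_1\ge1$. Then $T_1$ steps suffice for $T'$ replications, and $(1+3\gamma)T_1$ steps complete at most $(1+3\gamma)T'$ replications.

A *stage* of a design repeats the following experiment: if the current mass is $q$, take one step with probability $Mq/(1+Mq)$, and otherwise end the stage.

Let $N$ be the number of steps in a stage, and let $q^{(j)}$ be the mass after $j$ steps. Put $h_j=E[Mq^{(j)};N\ge j]$. The martingale property gives $h_j=P\{N\ge j+1\}+h_{j+1}$, and $h_j\to0$. Thus $EN=Mq^{(0)}$. In the same way, the expected number of steps remaining at any point is $M$ times the current mass, which is at most $M$. It follows that

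$$EN^2=\sum_{j\ge1}E[1+2(N-j);N\ge j]\le(1+2M)EN\le3M^2q^{(0)}.$$

In the *staged problem*, a move advances one design by a stage and costs its current mass. Each design may receive at most $d$ stages, and the goal is that of the sparse problem. If a policy has total cost $C$ and takes $N_{\rm tot}$ steps, then summing martingale differences gives

$$EN_{\rm tot}=M\,EC,\qquad E(N_{\rm tot}-MC)^2\le3M^2EC.\tag{7}$$

**From steps to stages.** Take a policy for the sparse problem that uses at most $T_1$ steps. Whenever it requests a step not yet taken, run stages of that design until the step is available. If the $d$ stages run out first, abandon the design. Supply its later outputs from an internally generated, conditionally independent copy, which has its own label. The imitated policy then faces a problem with the correct law.

Steps that are never requested can occur only at the end of a design's last stage. By (I2) and optional stopping, their expected total is at most $2KM=\gamma^3T_1$. Hence $EC\le2/\zeta$ by (7). If $C>B$, then either the unrequested steps or $MC-N_{\rm tot}$ exceed $\gamma T_1/2$. Markov's inequality and (7) yield

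$$P\{C>B\}\le2\gamma^2+24\zeta/\gamma^2=O(\gamma).$$

We stop before the cost exceeds $B$.

Since mass is the conditional probability of being active, $EC$ equals the expected number of stages given to active designs. The expected number of abandoned active designs is therefore at most $EC/d\le\gamma$. The same holds for their copies. So the copies change some label with probability at most $2\gamma$.

**From stages to steps.** If $C\le B+2$, then $MC\le(1+2\gamma)T_1$. By (7), the policy needs more than $(1+3\gamma)T_1$ steps with probability at most $6\zeta/\gamma^2=O(\gamma)$. We stop it at that limit.

**Lemma 4.** The staged problem with cost limit $B$ has optimal value at least $v-O(\gamma)$. Any staged policy with cost limit $B+2$ can be run with at most $(1+3\gamma)T'$ replications, at a loss of $O(\gamma)$ in success probability.

### 3.6 A Problem of Bounded Size

It remains to remove the dependence on $k$. Grouping items by rounded profiles and approximating rare outcomes by Poisson variables are ideas from Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013). Here we must also allow a design to be revisited.

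We use the following form of the inequality of Le Cam (1960). Suppose that independent trials each produce at most one mark, trial $i$ doing so with probability $p_i$. Then the vector of counts of the different marks is within $\sum_i p_i^2$, in total variation, of a vector of independent Poisson variables with the same means. Also, the distance between two such Poisson vectors is at most the $\ell_1$ distance between their means.

**Types.** Let $\Gamma=\max(B+2,d+1,2K)$, and let $0<\beta'<\beta\le1$ be chosen below. A design is *large* if $q\ge\beta$ and *small* if $0<q\le\beta'$. We discard it as soon as it is neither, or as soon as it ceases to be large. A discarded design cannot be advanced, and its label is reset to $0$.

The *position* of a design is its own history, and its *depth* is the number of stages it has received. We define profiles and types of positions by backward induction on depth.

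The profile of a large position lists its mass, the law of its label, and the probability of each large type after the next stage. The profile of a small position lists the following quantities, each divided by the current mass:

- $p(j)$: the probability of each nonzero label $j$;
- $\nu(b)$: the probability of each large type $b$ after the next stage;
- $\kappa(a)$: the quantity $E[\text{next mass};\ \text{next type is }a]$, for each small type $a$.

At depth $d$, entries concerning the next stage are omitted. The martingale property gives $\sum p=1$, $\sum\nu\le1/\beta$, and $\sum\kappa\le1$.

Partition the possible profiles into cells of $\ell_1$ diameter at most $\xi=\gamma\beta/\Gamma^2$. A *type* specifies the depth, the class (large or small), and the cell. Each type that occurs is assigned the profile of one representative position. For a small type $a$, we write its entries as $p_a,\nu_a,\kappa_a$.

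By induction, the number of types has a bound $A$ that depends only on $\gamma$ and $\beta$, and not on $\beta'$. We may therefore set

$$\theta=\xi/A,\qquad\beta'=\xi^4/A.$$

Iterating the map $\beta\mapsto\beta'$ from $\beta=1$ produces disjoint intervals $(\beta',\beta)$. If every design were run through all its stages, the expected mass summed over designs and depths would be at most $\Gamma^2$. So one of the first $\lceil\Gamma^2/\gamma\rceil$ intervals accounts for at most $\gamma$ of this sum. We use that interval.

By the maximal inequality, the expected number of designs that are ever large is at most $\Gamma/\beta$. Hence the expected number of discarded active designs is at most $\gamma+\beta'\Gamma/\beta\le2\gamma$. A policy can replace discarded designs by copies, as in Section 3.5. Passing to or from the version with discarding thus costs $O(\gamma)$. Naming only large designs costs at most a further $\beta'$, since every named design must be active for the answer to be right.

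**The reduced problem.** There is initially one *item* for each large design, with the same type. Let $w_a^0$ be the initial total mass of the small designs of type $a$. Two moves are available for types of depth less than $d$.

1. *Advance an item.* The cost and the law of the next type are given by its type's profile. With the remaining probability, the item disappears.
2. *Buy a batch of small type $a$.* This costs $\theta$. For each large type $b$, it creates an independent Poisson number of items with mean $\theta\nu_a(b)$.

If $u_a$ is the total spent on batches of type $a$, the *stock* of that type is

$$x_a(u)=w_a^0-u_a+\sum_{a'}u_{a'}\kappa_{a'}(a).$$

The total cost may not exceed $B+1$. With maxima taken over time, we also require

$$\sum_a\max\,(-x_a(u))^+\le3\xi\Gamma.\tag{8}$$

At the end, the player names a set of items. Items receive independent labels according to their types. Each nonzero label $j$ is also carried by an independent Poisson number of additional objects, with mean $\sum_ax_a(u)^+p_a(j)$. The player succeeds if the named items are exactly the objects with labels in $\Lambda(z)$, where $z$ counts all labels.

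There are at most $\Gamma/\theta+\Gamma/\beta$ moves. Declaring failure when more than $\Gamma/(\beta\gamma)$ items have been created loses at most $\gamma$. The result is a decision tree whose size is bounded in terms of $\gamma$ alone.

**Coupling the two problems.** Run a staged play of cost at most $\Gamma$ alongside a reduced play, with large designs matched to items of the same type. Regard the batches of type $a$ as consecutive intervals of length $\theta$ carrying a Poisson process of new items.

A large design is advanced together with its item. The laws of their outcomes differ by at most $\xi$, and there are at most $\Gamma/\beta$ such moves.

When a small design of type $a$ and mass $q$ is advanced, assign it a fresh piece of length $q$ from the batches of that type. Pair its outcome, which is a large type or nothing, with the items on this piece. The two laws differ by at most $q\xi+(q/\beta)^2$. These errors sum to at most $2\xi\Gamma$.

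Couple each pair of outcomes optimally. The player of either problem can generate the other play by observing their own outcome and drawing the other from its conditional law. For a simulated design, the full next position is then drawn given that outcome. Each play has its correct law.

Let $y_a$ be the total mass advanced from small type $a$, and let $w_a$ be the current total mass of that type. Put $e_a=w_a-x_a(y)$. Advancing a small design of mass $q$ changes the vector $e$ by an increment whose conditional mean has $\ell_1$ norm at most $q\xi$. The conditional variances of its coordinates sum to at most $q\beta'$. Other moves do not change $e$.

By the Doob and Cauchy–Schwarz inequalities, the maximal absolute values of the martingale parts have expected sum at most $2\sqrt{A\beta'\Gamma}=2\xi^2\sqrt\Gamma$. Thus, except with probability $2\xi$,

$$\sum_a\max|e_a|\le2\xi\Gamma.\tag{9}$$

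Call the coupling *broken* if paired outcomes differ, if (9) fails, or if an item lies on a piece that is left unassigned. The player stops when this happens. We consider the two directions in turn, up to that time.

*(1) The reduced player imitates a staged policy of cost at most $B$.* Buy a batch whenever the next piece has not been fully paid for, and ignore items beyond the pieces assigned so far. Between moves, $0\le u_a-y_a\le\theta$. The cost is at most $B+A\theta+\xi\Gamma/\beta\le B+1$.

The stock $x_a$ decreases only when type $a$ is bought. If the purchase is made for a design of mass $q$, then $w_a\ge q$, so just after it

$$x_a(u)\ge x_a(y)-q-\theta\ge-|e_a|-\theta.$$

Hence (9) implies (8).

*(2) The staged player imitates a reduced policy.* For each batch of type $a$, advance designs of that type until none remain or the next does not fit. Leave the rest of the batch unassigned and simulate its items. The cost is at most $B+1+\xi\Gamma/\beta\le B+2$.

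Let $\Delta_a=u_a-y_a$, measured at the ends of batches. This quantity is nondecreasing. Let $g_a$ be the part of it due to designs that did not fit. Each batch contributes less than $\beta'$, so $\sum_ag_a\le\beta'\Gamma/\theta\le\xi\Gamma$. At the end of any batch that exhausts type $a$,

$$0=w_a=x_a(u)+e_a+\Delta_a-\sum_{a'}\Delta_{a'}\kappa_{a'}(a).$$

Applying this at the last such batch, if there is one, gives

$$\Delta_a\le\max(-x_a(u))^++\max|e_a|+g_a+\sum_{a'}\Delta_{a'}\kappa_{a'}(a).$$

Each $\kappa_{a'}$ sums to at most one and is supported on the next depth. By (8), (9), and induction, the $\Delta_a$ at any one depth sum to at most $6\xi\Gamma$.

In both directions, therefore, $\sum_a(u_a-y_a)\le6\xi\Gamma^2$. The unassigned pieces contain an item with probability at most $6\xi\Gamma^2/\beta$. Altogether, the coupling breaks with probability $O(\xi\Gamma^2/\beta)=O(\gamma)$.

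Finally, couple the labels. The expected number of large designs is at most $\Gamma/\beta$, and each contributes an error of at most $\xi$. For the small designs,

$$\sum_a|w_a-x_a(u)^+|\le\sum_a|e_a|+2\sum_a(u_a-y_a)\le14\xi\Gamma^2.$$

By Le Cam's inequality, their label counts can be matched to the additional objects with error at most $(\beta'+\xi)\sum_aw_a+14\xi\Gamma^2$. Since $E\sum_aw_a\le\Gamma$, this error has mean $O(\gamma)$. When the labels match, the two plays succeed or fail together. Applying direction (1) to an optimal staged policy and direction (2) to the solution of the decision tree proves the following.

**Lemma 5.** Imitating the solution of the reduced problem gives a staged policy of cost at most $B+2$. Its success probability is at least the optimal staged value for cost limit $B$, minus $O(\gamma)$.

### 3.7 The Complete Allocation Scheme

**Allocation Procedure**

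```
INITIALIZE  Compute [L_i, U_i] for every design, and compute c, S_m, R.
LOCATE      Apply the locating rule of Section 3.3.
            If it ends with R > R_0, select S_m and stop.
REDUCE      Compute labels, stage transitions and types.
            Solve the reduced problem by backward induction.
SIMULATE    Imitate that solution as in direction (2), stopping if the
            coupling breaks or the step limit of Section 3.5 is reached.
SELECT      Reverse the membership in S_m of the named designs.
            If this does not give m designs, select S_m.
```

The procedure uses at most $(1+3\gamma)(1+\gamma)T$ replications. By (5) and Lemmas 3–5, it has $P\{\mathrm{CS}\}\ge P^*(T)-O(\gamma)$.

Now consider its running time in a finite-state model. Condition (3) holds exactly when there are numbers $g(s)$, one for each state $s$ of the design's chain, such that

$$g(s)\ge\max\{0,1-2F_s(x)\},\qquad g(s)\ge E[g(\text{next})\mid s]-\lambda/T,$$

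and $g=0$ at the current state. The second inequality is omitted at final states. Between breakpoints of the $F_s$, these constraints are linear in $(g,x)$. Thus $U_i$, and likewise $L_i$, is found by polynomially many linear programs.

The constants $c$, $c^\pm$, and the interval endpoints solve monotone piecewise linear equations. Stage transitions, profiles, and the choice of $\beta$ require only backward and forward passes through each design's chain. The decision tree has bounded size. There are at most $kd+\Gamma/\theta$ coupled draws, so computing the Poisson probabilities to polynomially many bits adds only $O(\gamma)$ error. Taking $\gamma$ to be a small absolute multiple of $\eta$ gives the main result.

**Theorem 2.** There is a function $f$ with the following property. For every $\eta\in(0,1)$, every finite-state model with independent designs, and all $m$ and $T$, the procedure uses at most $(1+\eta)T$ replications on every sample path and satisfies

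$$P\{\mathrm{CS}\}\ge P^*(T)-\eta.$$

Its running time is at most $f(\eta)$ times a polynomial in the input length. Neither $f$ nor the polynomial depends on $m$.

We next transfer this to the normal model. Let $J_i\sim N(\mu_i,s_i^2)$, and let the outputs be conditionally independent $N(J_i,\sigma_i^2)$, with $0<s_i\le\sigma_i$. A noninformative prior followed by $n_0\ge1$ initial replications gives $s_i^2=\sigma_i^2/n_0$. After standardization, the mean is $J\sim N(0,1)$ and the outputs are $N(aJ,1)$, where $a=s_i/\sigma_i\le1$.

Let $\phi$ be the standard normal density. Replace $J$ by a point $g$ of a lattice of mesh $h$ in $[-w,w]$, with weights proportional to $\phi(g)$. Replace each output by a lattice point $y$ in $[-2w,2w]$, with weights proportional to $\phi(y)e^{agy}$. Spread each point uniformly over its cell.

Each replacement changes a conditional law by $O(h+e^{-w^2/2})$ in total variation. Take $h$ to be a small multiple of $\eta/(kT)$ and $w$ a large multiple of $\sqrt{\log(kT/\eta)}$. Then the joint law of all means and outputs changes by at most $\eta/3$, even after $\phi$ and $e^{agh}$ are rounded to rationals.

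In the new model, the number and sum of the lattice outputs are sufficient. It is therefore finite-state and of polynomial size. Every policy's $P\{\mathrm{CS}\}$ changes by at most $\eta/3$ between the two models. Applying Theorem 2 with $\eta/3$ to the rounded outputs gives the following.

**Corollary 1.** For independent normal designs with known rational $\mu_i,s_i,\sigma_i$ and $0<s_i\le\sigma_i$, the guarantees of Theorem 2 hold. The running time is a function of $\eta$ times a polynomial in $k$, $T$, and the bit length of the parameters.

## 4. A Simpler Rule and Comparison with OCBA-m

The function $f$ obtained above grows like an iterated tower of exponentials. When the optimal $P\{\mathrm{CS}\}$ is close to one, the intervals alone give a guarantee with about twice the budget. The rule below has the form of the LUCB procedure of Kalyanakrishnan et al. (2012), with our intervals in place of confidence bounds.

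Fix $\lambda,\gamma\in(0,1]$. In each round, let $S$ consist of the $m$ designs with the smallest $L_i+U_i$. Let $h$ maximize $U_i$ in $S$, and let $l$ minimize $L_i$ outside $S$. If $U_h\le L_l$, stop. Otherwise simulate both $h$ and $l$. Select $S$ upon stopping, or after $W=\lceil(1+\gamma)T\rceil$ rounds.

Suppose that a feasible $\pi$ errs with probability at most $\lambda^4$, and put $G=\{r^\pi\le1\}$. Lemma 1 and $1-e^{-r}\ge\min(r,1)/2$ give $P\{G^c\}\le4\lambda^4$ and $E[r^\pi;G]\le2\lambda^2$. The bounds of Lemma 2 are then at most $4\lambda T$ and $5\lambda$.

Consider a round in which neither simulated design is open at $c^\pi$. We cannot have $U_h\le c^\pi\le L_l$, since the rule did not stop. Nor can we have $U_l\le c^\pi\le L_h$, since the choice of $S$ would give $U_h-L_l\le U_l-L_h\le0$. Therefore $c^\pi\ge\max(U_h,U_l)$ or $c^\pi\le\min(L_h,L_l)$.

In the first case, apply Lemma 2(b) to $S\cup\{l\}$, which must have a member outside $S^\pi$. In the second, apply it to $S^c\cup\{h\}$. Each round is thus of this kind, and in $G$, with probability at most $10\lambda$. At most $T+H$ rounds are of the other kind. Hence

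$$(W-T)\,P\{G,\ \text{all $W$ rounds are run}\}\le4\lambda T+10\lambda W.$$

Since $W-T\ge\gamma W/2$, this probability is at most $28\lambda/\gamma$.

If the rule stops earlier, then $c^\pi\ge U_h$ or $c^\pi\le L_l$. Lemma 2(b), applied to $S$ and $S^c$, bounds the probability of stopping earlier with $S\ne S^\pi$ on $G$ by $10\lambda$. Adding the error of $\pi$ and $P\{G^c\}$ yields the following.

**Theorem 3.** Assume independent designs with continuous posteriors, and let $\lambda,\gamma\in(0,1]$. If $P^*(T)\ge1-\lambda^4$, the rule above uses at most $2\lceil(1+\gamma)T\rceil$ replications and has $P\{\mathrm{CS}\}\ge1-43\lambda/\gamma$.

In the normal model with known variances, symmetry shows that $[L_i,U_i]$ is centered at the posterior mean. Its half-width depends on the data only through the number of replications, so it can be tabulated in advance. OCBA-m takes $N_i$ proportional to $\sigma_i^2/(\bar J_i-c)^2$, where $\bar J_i$ is the sample mean. It thereby places every design the same number of standard errors from $c$. In the rules above, that common number is replaced by one that reflects how much further replications could still reveal about each design.

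## 5. Conclusions

For independent finite-state models, and for the normal model of Corollary 1, the Bayes-optimal probability of selecting the top $m$ designs can be approached at every finite budget. For each fixed accuracy, the procedure needs only a small fractional increase in the budget and runs in polynomial time, uniformly in $m$. The uniformity comes from the separating constant of Chen, He, and Fu, which can be located almost entirely with replications that an optimal policy takes anyway.

The full procedure is not practical in its present form, and we report no numerical experiments. We leave open whether the extra $\eta T$ replications can be avoided and whether $f$ can be made moderate.
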